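# Causal Mediation Analysis with Correlated Surrogate Errors: Free Fisher Information and Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When latent confounders and mediators are measured by $p$ and $q$ surrogates with correlated errors, some uncertainty about the direct and indirect effects survives at every sample size $n$. We ask how this uncertainty depends on the eigenvalues of the error covariances when the loadings are sampled independently of the errors. We find the exact local minimax risk. It is the oracle variance plus two explicit terms of orders $p^{-3}$ and $q^{-3}$, each inversely proportional to Voiculescu's free Fisher information of an error spectrum. An estimator that uses each panel of surrogates to learn the loadings of the other comes arbitrarily close to this bound, and is asymptotically normal with no condition linking $n$, $p$ and $q$. Faster rates appear when the smallest error eigenvalues are within $d_n$ of each other. Regression on the raw surrogates with a possibly negative ridge penalty then has error $n^{-1/2}+d_n$, which is optimal for small $d_n$. For stationary errors with short memory, order $n^{1/4}$ surrogates suffice for $\sqrt n$-consistency.

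**Keywords:** Mediation Analysis; Latent Factor Models; Minimax Risk; Free Fisher Information; Negative Ridge

## 1 Introduction

Mediation analysis splits a treatment effect into a part carried by a mediator and a remainder (Robins and Greenland, 1992). In many studies the mediator and the confounders are seen only through panels of noisy measurements. Yadav, Bo, Ghassami and Mukherjee (2026) treat this problem with two factor models whose error covariances are restricted only through eigenvalue bounds. They identify the effects up to order $1/p+1/q$, and their estimator, FARMA, has the oracle limit law when $p,q\gg n$.

Related results are available for factor-augmented regression. Estimated factors can be treated as observed when $p\gg\sqrt n$ (Bai and Ng, 2006). At $p\asymp\sqrt n$ a bias appears, which Gonçalves and Perron (2020) remove by thresholding the error covariance. Jiang, Uematsu and Yamagata (2025) extend such corrections to weak factors and study a jackknife. These works concern regimes in which sampling error dominates after correction. They do not say how much the surrogates can reveal.

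Yadav et al. mention independently sampled loadings as a sufficient condition for pervasiveness, and simulate from that design. We adopt it and ask: *which error spectra make the effects easy to recover, and by exactly how much?* There are three contributions.

**Identification.** We prove a lower bound whose constant is the reciprocal of the free Fisher information of the error spectrum. A second lower bound is governed by the gap at the bottom of that spectrum.

**Estimation and inference.** We show that the first bound is exact and give confidence intervals. The construction uses a feature of the mediation model: the treatment, the outcome and one panel are correlated with the factors of the other panel but independent of its errors.

**Faster rates.** We attain the second bound without estimating any factor. This includes the rate $n^{-1/2}+p^{-2}+q^{-2}$ for stationary errors.

Section 2 gives the model, Section 3 the lower bounds, Section 4 the estimators and Section 5 their theory. Section 6 concludes. Proofs are in Appendices A–C, and Appendix D credits the ideas we borrow.

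## 2 Model Setting

Let $A\in\{0,1\}$ be the treatment and $Y$ the outcome. The covariates $f_X\in\mathbb R^{\bar p}$ and mediators $f_M\in\mathbb R^{\bar q}$ are latent, with $\bar p,\bar q$ fixed and $\mathbb Ef_X=0$. The model of Yadav et al. is
$$
\begin{aligned}
f_M&=\delta_A+B_Af_X+u_{XM,A}, & Y&=\alpha_A+\beta_A^\top f_X+\gamma_A^\top f_M+\epsilon_A,\\
X&=\Gamma_Xf_X+u_X\in\mathbb R^p, & M&=\Gamma_Mf_M+u_M\in\mathbb R^q .
\end{aligned}\tag{1}
$$
We observe $(A,X,M,Y)$ on $n$ units. Under consistency, positivity and sequential exchangeability, the mean outcome under treatment $a$ with the mediator of treatment $a'$ is $\theta_{aa'}=\alpha_a+\gamma_a^\top\delta_{a'}$. Our target $\theta$ is any fixed linear combination of these means, such as the direct effect $\theta_{10}-\theta_{00}$ or the indirect effect $\theta_{11}-\theta_{10}$.

Write $\Psi_X,\Psi_M$ for the covariances of $u_X,u_M$. Let $\vartheta$ collect $\pi_a=P(A=a)$ and the mean $m_a$ and covariance $S_a$ of $(f_X,f_M,Y)$ given $A=a$. The regression formulas give $\theta=\Theta(\vartheta)$ for a smooth function $\Theta$. This function makes sense in any dimension, and it is unchanged by invertible linear maps of the covariates and of the mediators.

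The oracle estimator $\hat\theta^{\rm or}$ is $\Theta$ at the sample moments of the latent variables. Let $\zeta$ collect the coefficients in the first line of (1), and let $\mathcal I$ be their Fisher information under Gaussian errors. With independent errors, Gaussian or not, the oracle's asymptotic variance is $\sigma^2=\nabla_\zeta\theta^\top\mathcal I^{-1}\nabla_\zeta\theta$. It depends only on $\vartheta$.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A symmetric matrix $B$ has eigenvalues $\lambda_1(B)\le\lambda_2(B)\le\cdots$ with empirical distribution $\mu_B$, and $B^\circ$ is $B$ with its diagonal set to zero. We put $e=\mathbf 1_p/\sqrt p$, $J=I-ee^\top$ and
$$r_n^2=n^{-1}+p^{-3}+q^{-3}.$$
Definitions written for $X$ also apply to $M$. Models may change with $n$, and $n,p,q\to\infty$ unless stated otherwise.

## 3 Identification

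**Assumption 1 (Sampling and errors).** The latent variables, treatments and errors are i.i.d. across units. The errors in (1) are centered, mutually independent and independent of $(f_X,A)$. For a constant $C$:

- $\pi_0,\pi_1\ge1/C$;
- $(f_X,f_M,Y)$, $u_X$ and $u_M$ have sub-Gaussian norms at most $C$;
- the eigenvalues of $S_0,S_1,\Psi_X,\Psi_M$ lie in $[1/C,C]$.

**Assumption 2 (Sampled loadings).** The rows of $\Gamma_X$ are i.i.d. from a fixed, compactly supported law with nonsingular covariance $\Lambda_X$, and likewise for $\Gamma_M$. The two matrices are independent of each other and of the variables in Assumption 1.

The error covariances may be dense, but they cannot depend on the realized loadings. All probabilities include the draw of the loadings.

The obstacle to identification is the identity
$$\Gamma(S+T)\Gamma^\top+\Psi=\Gamma S\Gamma^\top+(\Psi+\Gamma T\Gamma^\top),\tag{2}$$
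which moves variance between factors and errors. Define symmetric matrices $D_X,D_M$ by requiring that adding $\operatorname{diag}(T_X,T_M,0)$ to both $S_a$ changes $\Theta$ by $\operatorname{tr}(D_XT_X)+\operatorname{tr}(D_MT_M)$ to first order. Set
$$\kappa_X=2\operatorname{tr}\{(\Lambda_X^{-1}D_X)^2\},\qquad \kappa_M=2\operatorname{tr}\{(\Lambda_M^{-1}D_M)^2\}.$$
For the direct and indirect effects, $D_M$ is, up to sign, the symmetric part of $\gamma_1(\delta_1-\delta_0)^\top\operatorname{Cov}(u_{XM,1})^{-1}$. Thus $\kappa_M>0$ whenever the indirect effect is nonzero.

**Definition 1 (Free Fisher information).** For a compactly supported probability measure $\mu$ and a polynomial $\varphi$, let
$$\partial_\mu(\varphi)=\iint\frac{\varphi(x)-\varphi(y)}{x-y}\,d\mu(x)\,d\mu(y),\qquad
\frac1{\Phi(\mu)}=\inf\{\operatorname{Var}_\mu(\varphi):\partial_\mu(\varphi)=1\}.$$

This is the dual form of the definition of Voiculescu (1998). By results of Voiculescu and of Belinschi and Bercovici (Mingo and Speicher, 2017, Chapter 8, in particular Proposition 8.18),
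$$\Phi(\mu)=\frac{4\pi^2}{3}\int\Big(\frac{d\mu}{dx}\Big)^3dx\tag{3}$$
if $\mu$ has a density in $L^3$, and $\Phi(\mu)=\infty$ otherwise.

Fix $\vartheta^*$, the loading laws, and probability measures $\mu_X,\mu_M$ with compact support in $(0,\infty)$. Let $\mathcal P_n(C,\eta)$ contain the models satisfying Assumptions 1–2 for which $\|\vartheta-\vartheta^*\|\le\eta$ and $\mu_{\Psi_X},\mu_{\Psi_M}$ are within bounded-Lipschitz distance $\eta$ of $\mu_X,\mu_M$. The local minimax risk is
$$\mathcal R_n(C,\eta)=\inf_{\hat\theta}\sup_{\mathcal P_n(C,\eta)}\mathbb E\min\{C,(\hat\theta-\theta)^2/r_n^2\}.$$

**Theorem 1 (Information bound).** *Suppose $r_n^{-2}(n^{-1},p^{-3},q^{-3})\to(w_0,w_X,w_M)$, and evaluate $\sigma^2,\kappa_X,\kappa_M$ at $\vartheta^*$. Then*
$$\lim_{C\to\infty}\lim_{\eta\downarrow0}\liminf_n\mathcal R_n(C,\eta)\ \ge\ v^*:=w_0\sigma^2+w_X\frac{\kappa_X}{\Phi(\mu_X)}+w_M\frac{\kappa_M}{\Phi(\mu_M)}.$$
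*This holds even for estimators that are given the loading matrices.*

Corollary 1 below gives equality. By (3), the bound depends on how concentrated the eigenvalues are, and not on where they lie. If $\mu$ is uniform on a set of measure $\ell$, then $1/\Phi(\mu)=3\ell^2/(4\pi^2)$ however scattered the set is.

A few very close eigenvalues can change the rate itself.

**Definition 2 (Bottom gap).** A model with $p>\bar p$ and $q>\bar q$ has bottom gap at most $d_n$ if
$$\lambda_{\bar p+1}(\Psi_X)-\lambda_1(\Psi_X)\le d_n,\qquad\lambda_{\bar q+1}(\Psi_M)-\lambda_1(\Psi_M)\le d_n.$$

**Theorem 2 (Gap bound).** *Suppose $\kappa_X>0$ at $\vartheta^*$ and $0\le d_n\le p^{-3/2}$, or the same holds for $M$ and $q$. For large $C$ there is $c>0$ such that*
$$\liminf_n\inf_{\hat\theta}\sup P\{|\hat\theta-\theta|\ge c(n^{-1/2}+d_n)\}\ge c.$$
*The supremum is over models satisfying Assumptions 1–2 with bottom gap at most $d_n$.*

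## 4 Spectral Algorithms for Mediation Analysis

Fix a degree $K\ge1$. Let $\varphi_{\mu,K}(x)=\sum_{k=1}^Ka_kx^k$ minimize $\operatorname{Var}_\mu(\varphi)+K^{-1}\sum_ka_k^2$ subject to $\partial_\mu(\varphi)=1$. This problem is strictly convex and $\partial_\mu(x)=1$, so the solution is continuous in the moments of $\mu$. Comparison with any fixed polynomial gives
$$v_K(\mu):=\operatorname{Var}_\mu(\varphi_{\mu,K})\to1/\Phi(\mu)\quad\text{as }K\to\infty.\tag{4}$$

Let $\mathbf X$ be the $n\times p$ data matrix and $\hat\Sigma=\mathbf X^\top\mathbf X/n$. An estimator is set to zero if it is undefined.

**Algorithm 1 (Polynomial correction).** Run Steps 1–4 on both panels.

*Step 1.* Let $\hat V$ hold the orthonormal eigenvectors of $\hat\Sigma$ with eigenvalues above $p/\sqrt{n\wedge p}$. The scores $\hat f_{X,i}$ are the rows of $\hat F=\mathbf X\hat V/\sqrt p$.

*Step 2.* With $\hat R=(I-\hat V\hat V^\top)\hat\Sigma(I-\hat V\hat V^\top)$, $\hat\tau=\operatorname{tr}\hat R/p$, $\hat c=\hat V^\top e$ and $\hat b=1-|\hat c|^2$, put
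$$\hat N^0=\hat\tau I+\hat b^{-2}(e^\top\hat Re-\hat b\hat\tau)\,\hat c\hat c^\top.$$
If $p>n^{2/5}$, set $\hat N=\hat N^0$ and skip Steps 3–4.

*Step 3.* Let $Z$ have rows $(\mathbf 1\{A_i=a\}(1,Y_i,\hat f_{M,i}^\top))_{a=0,1}$, using the scores of the other panel. Put
$$L_0=\mathbf X^\top ZZ^\top\hat F/n^2,\qquad\hat L=L_0(\hat V^\top L_0)^{-1},\qquad\hat\Psi=\hat\Sigma-\hat L(\hat V^\top\hat\Sigma\hat V-\hat N^0)\hat L^\top.$$

*Step 4.* With $\hat W=J\hat V(\hat V^\top J\hat V)^{-1}$ and $\hat\varphi=\varphi_{\mu_{\hat\Psi},K}$, put
$$\hat N=\hat N^0-\hat W^\top\hat\varphi(\hat\Psi)^\circ\hat W.$$

*Return* $\hat\theta_K$, the value of $\Theta$ at the within-arm sample moments of $(\hat f_X,\hat f_M,Y)$ after subtracting $\operatorname{diag}(\hat N_X/p,\hat N_M/q,0)$ from both covariances.

The matrix $\hat N/p$ estimates the error covariance of the scores. Step 3 is needed because principal components tilt toward the errors by an angle of order $1/p$, which erases the covariance between the score errors and the residuals. Loadings learned from outside variables have no such tilt.

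**Algorithm 2 (Signed ridge).** Choose $L>0$ and set $h=1/\{L(n^{-1/2}+d_n)\}$.

*Step 1.* For each panel, let $z$ be the unique number below $\lambda_1(\hat\Sigma)$ with $\operatorname{tr}(\hat\Sigma-zI)^{-1}=h$.

*Return* $\hat\theta^{\rm R}$, the value of $\Theta$ at the within-arm sample moments of $(X,M,Y)$ after subtracting $\operatorname{diag}(z_XI_p,z_MI_q,0)$ from both covariances.

This is regression-based mediation analysis on the raw surrogates, with ridge penalties $-z_X$ and $-z_M$.

## 5 Theoretical Analysis

Algorithm 1 requires the outside variables to be relevant.

**Assumption 3 (Relevance).** With $\xi=(\mathbf 1\{A=a\}(1,Y,f_M^\top))_{a=0,1}^\top$, the $\bar p$th singular value of $\mathbb E[f_X\xi^\top]$ is bounded away from zero. The same holds with the panels exchanged.

This is a condition on $\vartheta$ alone. It holds, for example, if $\bar p=\bar q$ and $B_1$ has a bounded inverse.

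Let $g_j$ be the $j$th row of $\Gamma_X$ minus its expectation, and let $\varphi_X=\varphi_{\mu_{\Psi_X},K}$. Define
$$Q_X=\frac1{p^2}\sum_{j\ne k}\varphi_X(\Psi_X)_{jk}\;g_j^\top\Lambda_X^{-1}D_X\Lambda_X^{-1}g_k,$$
$$s_n^2=\frac{\sigma^2}n+\frac{\kappa_X\|\varphi_X(\Psi_X)^\circ\|_F^2}{p^4}+\frac{\kappa_M\|\varphi_M(\Psi_M)^\circ\|_F^2}{q^4}.$$
The estimate $\hat s_n^2$ uses the corrected moments for $\vartheta$, $\hat V^\top J\hat V$ for $\Lambda$, and $\hat\varphi(\hat\Psi)$ for $\varphi(\Psi)$. It omits the term of any panel for which Steps 3–4 were skipped.

**Theorem 3 (Asymptotic normality).** *Under Assumptions 1–3, let $K$ be fixed and let $n,p,q\to\infty$ at arbitrary relative rates. Then*
$$\hat\theta_K=\hat\theta^{\rm or}+Q_X+Q_M+o_p(r_n),\qquad\hat s_n^2=s_n^2+o_p(r_n^2).$$
*Along any subsequence with $s_n/r_n\to s$, we have $(\hat\theta_K-\theta)/r_n\Rightarrow N(0,s^2)$. Moreover,*
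$$s_n^2\le\frac{\sigma^2}n+\frac{\kappa_Xv_K(\mu_{\Psi_X})}{p^3}+\frac{\kappa_Mv_K(\mu_{\Psi_M})}{q^3}.\tag{5}$$

If $\liminf s_n/r_n>0$, the Wald interval with standard error $\hat s_n$ is therefore asymptotically exact. This includes regimes in which the uncertainty from the surrogates dominates the sampling error.

**Corollary 1 (Exact minimax risk).** *In the setting of Theorem 1, suppose Assumption 3 holds at $\vartheta^*$. Then*
$$\lim_{C\to\infty}\lim_{\eta\downarrow0}\liminf_n\mathcal R_n(C,\eta)=\lim_{C\to\infty}\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(C,\eta)=v^*.$$
*The estimator $\hat\theta_K$ approaches this value as $K\to\infty$, without knowledge of $\mu_X$ or $\mu_M$.*

**Remark.** For $K=1$ the constant in (5) is the variance of the error spectrum. The free Cramér–Rao inequality (Voiculescu, 1993) says that $\operatorname{Var}(\mu)\ge1/\Phi(\mu)$, with equality for nondegenerate $\mu$ only at semicircle laws. Higher degrees thus improve the guarantee for every other spectrum.

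The next result needs neither Assumption 3 nor growing dimensions.

**Theorem 4 (Rate under a small gap).** *Suppose Assumptions 1–2 hold, the loading laws have bounded densities, and the bottom gap is at most $d_n\to0$. The dimensions $p>\bar p$ and $q>\bar q$ are otherwise arbitrary. For every $\varepsilon>0$ and all sufficiently large $L$, there is $B$ such that, uniformly over these models,*
$$\limsup_nP\{|\hat\theta^{\rm R}-\theta|>B(n^{-1/2}+d_n)\}\le\varepsilon.$$

Thus $n^{-1/2}+d_n$ is the minimax rate throughout the range of Theorem 2.

**Corollary 2 (Stationary errors).** *Suppose each error covariance is orthogonally similar to a Toeplitz matrix with a fixed, positive, twice continuously differentiable spectral density. Then the bottom gap is $O(p^{-2}+q^{-2})$. Under the other conditions of Theorem 4, the rate $n^{-1/2}$ is attained whenever $p\wedge q\gtrsim n^{1/4}$.*

The estimator does not need to know the ordering or basis in which the errors are stationary.

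## 6 Conclusion and Future Work

With sampled loadings, the cost of correlated measurement errors is set by their spectrum. The limiting spectrum fixes the minimax constant through its free Fisher information, and a cluster of smallest eigenvalues improves the rate.

The confidence intervals cover on average over the loadings, and we have not studied their finite-sample behavior. Two questions remain open: the exact constant when Assumption 3 fails, and adaptation of Algorithm 2 to an unknown gap.

## Appendix A. Supporting Results

Within one panel we drop subscripts and write $r$ for the number of factors. Thus $\mathbf X=F\Gamma^\top+U$. We put $G=\Gamma-\mathbb E\Gamma$.

**Lemma A.1 (Sample moments).** *Let $Z$ and $x$ have a bounded number of columns and be jointly independent of $U$, with $\|Z\|=O_p(\sqrt n)$ and $\|x\|=O_p(1)$. Then*
$$\|U^\top U/n-\Psi\|=O_p(\sqrt{p/n}+p/n),\quad\|U^\top Z/n\|=O_p(\sqrt{p/n}),\quad\|x^\top U^\top Z/n\|=O_p(n^{-1/2}).$$

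*Proof.* The first bound is Vershynin (2018, Theorem 4.6.1), applied after whitening. The others follow from conditional second moments. ∎

**Lemma A.2 (Quadratic forms).** *For deterministic symmetric $B$ with $\|B\|=O(1)$,*
$$G^\top BG=(\operatorname{tr}B)\Lambda+O_p(\sqrt p),\quad\Gamma^\top JBJ\Gamma=G^\top BG+O_p(1),\quad\Gamma^\top JBe=O_p(1).$$

*Proof.* The entries of $G^\top BG$ have the stated means and variance $O(\|B\|_F^2)=O(p)$. For deterministic $x$ we have $G^\top x=O_p(|x|)$. Now use $J\Gamma=G-e(e^\top G)$. ∎

For a random symmetric matrix $\Psi$, let $i(\Delta)$ be the Fisher information of the location family $\Psi+t\Delta$, with $i(0)=0$.

**Lemma A.3 (A least favorable covariance).** *Fix $0<x_0<x_1$ and $L\ge1$. There is $C_0=C_0(x_0,x_1,L)$ with the following property. For every law $\nu$ with a smooth density supported in $[x_0,x_1]$, there are random symmetric $p\times p$ matrices $\Psi$ such that $\mu_\Psi\to\nu$ in probability, the spectrum lies in $[1/C_0,C_0]$ with probability tending to one, and, uniformly in $\Delta$,*
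$$i(\Delta)\le\tfrac p2\{\Phi(\nu)+o(1)\}\|J\Delta J\|_F^2+p\|\Delta\|^2/L^2+O(\|\Delta\|_*^2).$$

*Proof.* **Step 1: An invariant ensemble.** The function $h(x)=2\int\log|x-y|\,d\nu(y)$ is smooth and bounded below. Symmetrizing the principal value integral gives $\int h'\varphi\,d\nu=\partial_\nu(\varphi)$. Hence $\int h'^2d\nu=\Phi(\nu)$.

Let $g\ge0$ be smooth, zero on $[x_0,x_1]$, and equal to $1+x^2$ outside $[x_0/2,2x_1]$. Put $\mathcal V=h+Bg$ for a large constant $B$, and $\ell=p-1$. Draw a symmetric $\ell\times\ell$ matrix $\Psi'$ with density proportional to $\exp\{-\frac\ell2\operatorname{tr}\mathcal V(\Psi')\}$.

Its spectral measure converges to the minimizer of $\int\mathcal V\,d\mu-\iint\log|x-y|\,d\mu\,d\mu$ (Anderson et al., 2010, Theorem 2.6.1). This minimizer is $\nu$, because $\mathcal V-h$ is nonnegative and vanishes on the support of $\nu$, which is the Euler–Lagrange condition.

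**Step 2: Confinement.** Given the other eigenvalues $\lambda_j$, one unordered eigenvalue has density proportional to $e^{-\ell\mathcal V(x)/2}\prod_j|x-\lambda_j|$. Bound the normalizing integral below by restricting it to $[x_0,x_1]$ and applying Jensen's inequality. The average of $\log|y-\lambda|$ over $y\in[x_0,x_1]$ is at least $\log(1+|\lambda|)-c$, while $|x-\lambda|\le(1+|x|)(1+|\lambda|)$. The conditional density is therefore at most
$$\{c'(1+|x|)e^{-Bg(x)/2}\}^\ell,$$
with $c'$ independent of $B$. For large $B$ this is below $e^{-\ell(1+x^2)}$ outside $[x_0/2,2x_1]$. So the spectrum lies in that interval with probability tending to one. Also $\ell^{-1}\mathbb E\operatorname{tr}f(\Psi')\to\int f\,d\nu$ for continuous $f$ of polynomial growth.

**Step 3: Information.** The score in direction $\Delta'$ is $\frac\ell2\operatorname{tr}\{\mathcal V'(\Psi')\Delta'\}$. Orthogonal conjugation preserves the law of $\Psi'$ and acts irreducibly on traceless symmetric matrices, a space of dimension at least $\ell^2/2$. The second moment of the score is therefore at most
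$$\tfrac12\mathbb E\operatorname{tr}\mathcal V'(\Psi')^2\,\|\Delta'\|_F^2+\tfrac14(\operatorname{tr}\Delta')^2\,\mathbb E\{\operatorname{tr}\mathcal V'(\Psi')\}^2.$$
The first expectation is $\ell\{\Phi(\nu)+o(1)\}$. Integration by parts in the direction $I$ shows that the second is $(2/\ell)\mathbb E\operatorname{tr}\mathcal V''(\Psi')=O(1)$.

**Step 4: The mean direction.** In an orthonormal basis beginning with $e$, put
$$\Psi=\begin{pmatrix}\psi&y^\top\\y&\Psi'\end{pmatrix}$$
with independent blocks. Here $y\sim N(0,L^2I/p)$. The density of $\psi$ is the square of a smooth function supported in $[\psi_0,\psi_0+1]$, where $\psi_0=x_0/4+16L^2/x_0$.

If $|y|\le2L$ and $\Psi'$ is confined, a Schur complement gives $\Psi\succeq x_0I/4$, and $\|\Psi\|$ is bounded in terms of $x_0,x_1,L$. Interlacing gives $\mu_\Psi\to\nu$. Adding the informations of the three blocks gives the bound. ∎

**Lemma A.4 (Reduction).** *Let $\rho_n\to0$. Let a vector $k_n$ and symmetric matrices $K_X,K_M$ be $O(\rho_n)$, with $p\|K_X\|+q\|K_M\|\to0$. Let $\Psi_X,\Psi_M$ be random and independent of each other and of the loadings. Suppose that, with probability tending to one, they belong to a set $\mathcal S_n$ of pairs with spectra in $[1/C_0,C_0]$. At $\vartheta^*$, put*
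$$\dot\theta_n=\{\nabla_\zeta\theta^\top k_n+\operatorname{tr}(D_XK_X)+\operatorname{tr}(D_MK_M)\}/\rho_n,$$
$$I_n=nk_n^\top\mathcal Ik_n+\mathbb E\,i_X(\Gamma_XK_X\Gamma_X^\top)+\mathbb E\,i_M(\Gamma_MK_M\Gamma_M^\top).$$
*For $b>0$ and $B\ge4(b\limsup|\dot\theta_n|+1)^2$, every estimator, even one given the loadings, satisfies*
$$\sup\mathbb E\min\{B,(\hat\theta-\theta)^2/\rho_n^2\}\ge\frac{\dot\theta_n^2}{I_n+\pi^2/b^2}-o(1).$$
*The supremum is over models that are Gaussian given $A$ and the loadings, with $\vartheta=\vartheta^*+O(\rho_n)$ and $(\Psi_X,\Psi_M)\in\mathcal S_n$.*

*Proof.* Start from the latent model with moments $\vartheta^*$ that is Gaussian within arms. For $|t|\le b$, define the *base model* by shifting $\zeta$ by $tk_n$. Define the *true model* by further adding $t\operatorname{diag}(K_X,K_M,0)$ to both latent covariances and using Gaussian measurement errors with covariances $\Psi_X,\Psi_M$.

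Successive regression in each arm shows that the true model has the form (1) with independent errors. Its normalized target $\{\theta(t)-\theta(0)\}/\rho_n$ has derivative $\dot\theta_n+o(1)$, uniformly in $t$.

Consider the experiment that reveals $n$ draws of $(A,f_X,f_M,Y)$ from the base model, the loadings, and $\tilde\Psi=\Psi+t\Gamma K\Gamma^\top$ for each panel. Its Fisher information for $t$ is $I_n+o(nk_n^\top k_n)$. On $\mathcal S_n$ we have $\tilde\Psi\succ0$ for large $n$. We may then simulate surrogates as $\Gamma f+N(0,\tilde\Psi)$, and by (2) the simulated data have exactly the law of the true model. Every estimator thus becomes a randomized estimator in this experiment.

Clip $\{\hat\theta-\theta(0)\}/\rho_n$ to $[-\sqrt B/2,\sqrt B/2]$. The clipped squared error is at most the truncated loss, and the complement of $\mathcal S_n$ contributes $o(1)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the squared mean derivative of the target, divided by the sum of the mean information and the prior information. The prior $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$ has information $\pi^2/b^2$. ∎

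**Lemma A.5 (Small balls).** *Suppose the loading law has a bounded density. Let $R\succ0$ be deterministic, with eigenvalues $R_1\ge\dots\ge R_p$ and $R_1\le2R_{r+1}$. Then, uniformly in $p>r$ and $R$,*
$$\sum_{j>r}R_j\ge\frac{\operatorname{tr}R}{2r+1},\qquad\|(\Gamma^\top R\Gamma)^{-1}\|=O_p(1/\operatorname{tr}R).$$

*Proof.* The first claim follows from $\sum_{j\le r}R_j\le2rR_{r+1}$.

For the second, normalize $\operatorname{tr}R=1$ and put $R'=R-Ree^\top R/(e^\top Re)$. Then $0\preceq R'\preceq R$ and $R'e=0$, so $\Gamma^\top R\Gamma\succeq G^\top R'G$. The $j$th largest eigenvalue of $R'$ is at least $R_{j+1}$. Grouping its eigenvectors in blocks of $r$ gives
$$R'\succeq\sum_{k\ge1,\ kr<p}R_{kr+1}\Pi_k,$$
where the $\Pi_k$ are projections of rank $r$ and the weights sum to at least $1/\{r(2r+1)\}$.

For a unit vector $x$, the coordinates of $Gx$ are independent, with densities bounded uniformly in $x$. By Rudelson and Vershynin (2015, Theorem 1.1), every $r$-dimensional projection of such a vector has a density bounded by a constant independent of $p$. Hence $\mathbb E|\Pi_kGx|^{-(r-1/2)}=O(1)$. The inequalities of Jensen and Markov give
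$$P(|R'^{1/2}Gx|\le2t)=O(t^{r-1/2}).$$
Also $\mathbb E\|R'^{1/2}G\|_F^2\le\operatorname{tr}\Lambda$. The unit sphere has a $(t/B)$-net of size $O((B/t)^{r-1})$, so
$$P\{\lambda_1(G^\top R'G)\le t^2\}\le\operatorname{tr}\Lambda/B^2+O(B^{r-1}t^{1/2}).$$
Choose $B$ large and then $t$ small. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1

Choose $[x_0,x_1]\subset(0,\infty)$ containing both supports in its interior. Given $\eta$, convolve each $\mu$ with a narrow smooth kernel. This gives $\nu$ supported in $[x_0,x_1]$ and within $\eta/2$ of $\mu$. By (3) and Young's inequality, $\Phi(\nu)\le\Phi(\mu)$.

Draw the covariances from Lemma A.3, and apply Lemma A.4 with $\rho_n=r_n$,
$$k_n=\sqrt{w_0/n}\;\mathcal I^{-1}\nabla_\zeta\theta,\qquad K_X=\frac{2\sqrt{w_X}}{p^{3/2}\Phi(\mu_X)}\Lambda_X^{-1}D_X\Lambda_X^{-1},$$
and the analogous $K_M$. Then $\dot\theta_n\to v^*$.

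For $\Delta=\Gamma_XK_X\Gamma_X^\top$ we have $\|\Delta\|_*=O(p^{-1/2})$. Since $\Gamma^\top J\Gamma/p\to\Lambda$ boundedly in probability,
$$\tfrac p2\Phi(\nu)\,\mathbb E\|J\Delta J\|_F^2\to\frac{w_X\kappa_X\Phi(\nu)}{\Phi(\mu_X)^2}\le\frac{w_X\kappa_X}{\Phi(\mu_X)}.$$
Thus $\limsup I_n\le v^*+c/L^2$, with $c$ independent of $\eta$.

The constants $C_0$ and $B$ do not depend on $\eta$ either. So for all large $C$ and every $\eta>0$,
$$\liminf_n\mathcal R_n(C,\eta)\ge\frac{(v^*)^2}{v^*+c/L^2+\pi^2/b^2}.$$
Let $L,b\to\infty$. ∎

### B.2 Proof of Theorem 2

Take $\Psi_M=I$. If $d_n=0$, take $\Psi_X=I$ and go to Step 3.

**Step 1: A prior with a small gap.** Let $k=\bar p+1$, and use an orthonormal basis whose first $k$ vectors are orthogonal to $e$. Draw independently:

- $\Psi_1$ of size $p-k$ from Lemma A.3, with any fixed $\nu$ and $L$;
- a $(p-k)\times k$ matrix $y$ of independent $N(0,1/p)$ entries;
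- a symmetric $k\times k$ matrix $Z_0$ whose density is the square of a smooth function with compact support in $\{0\prec Z_0\prec I\}$.

Let $z_0=1/(2C_0)$, and let $\chi\in C_c^\infty$ equal $1/(x-z_0)$ on $[1/C_0,C_0]$. Put
$$\Psi_X=\begin{pmatrix}\Psi_0&y^\top\\y&\Psi_1\end{pmatrix},\qquad\Psi_0=z_0I+y^\top\chi(\Psi_1)y+d_nZ_0.$$
With probability tending to one, $\|y\|\le2$ and the spectrum of $\Psi_1$ lies in $[1/C_0,C_0]$. Then $\|\Psi_X\|$ is bounded, and $\Psi_X-z_0I$ has Schur complement $d_nZ_0$, so $\Psi_X\succeq z_0I$. On the $k$-dimensional space of vectors $(x,-\chi(\Psi_1)yx)$, the quadratic form of $\Psi_X-z_0I$ equals $d_nx^\top Z_0x$. Hence $\lambda_k(\Psi_X)\le z_0+d_n$.

**Step 2: Information.** The matrix $\Gamma_XD_X\Gamma_X^\top$ is a fixed combination of matrices $gg^\top$ with $g=\Gamma_Xx$. Split $g=(g_0,g_1)$ according to the blocks. Then $|g_1|^2=O(p)$, and $\mathbb E|g_0|^4=O(1)$ because the first $k$ basis vectors annihilate the mean loading.

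The density of $\Psi_X$ is a product of three factors. In direction $gg^\top$, the scores of the factors for $\Psi_1$ and $y$ have second moments $O(p^3)$ and $O(p^2)$. The third score is, up to sign, $d_n^{-1}$ times the inner product of the score of $Z_0$ with the independent matrix
$$g_0g_0^\top-g_0g_1^\top\chi(\Psi_1)y-y^\top\chi(\Psi_1)g_1g_0^\top-y^\top\dot\chi y.\tag{6}$$
Here $\dot\chi$ is the derivative of $\chi(\Psi_1)$ in direction $g_1g_1^\top$. Fourier inversion and Duhamel's formula give $\|\dot\chi\|_*=O(|g_1|^2)=O(p)$. Integrating first over $y$ shows that (6) has a bounded second moment. Therefore
$$\mathbb E\,i(d_n\Gamma_XD_X\Gamma_X^\top)=O(d_n^2p^3+1)=O(1).$$

**Step 3: Conclusion.** Apply Lemma A.4 with $\rho_n=n^{-1/2}+d_n$, $k_n=n^{-1/2}\nabla_\zeta\theta$, $K_X=d_nD_X$, $K_M=0$ and $b=1$. Since $D_X\ne0$ forces $\nabla_\zeta\theta\ne0$, the sequence $\dot\theta_n$ is bounded away from zero. Also $I_n=O(1)$. The truncated risk is thus at least some $c_0>0$, which gives
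$$\sup P\{|\hat\theta-\theta|\ge\rho_n\sqrt{c_0/2}\}\ge c_0/(2B).\qquad∎$$

## Appendix C. Asymptotic Analysis

### C.1 Proof of Theorem 3

For one panel, put
$$\omega=n^{-1/2}+p^{-1},\qquad\varepsilon_n=pn^{-1/2}+p^{-1/2}.$$
Then $\omega+\sqrt{p/n}+p/n=o(\varepsilon_n)$ and $\varepsilon_n/p=O(r_n)$. Matrix orders refer to the operator norm.

**Step 1: Principal components.** Let $\hat S=F^\top F/n$. By Lemma A.1, $\hat\Sigma=\Gamma\hat S\Gamma^\top+O_p(p\omega)$, and the $r$ nonzero eigenvalues of the first term have order $p$. The other eigenvalues of $\hat\Sigma$ are at most $\|U\|^2/n=O_p(1+p/n)$. So the algorithm selects $r$ vectors with probability tending to one.

By the Davis–Kahan theorem, $\hat V=V+O_p(\omega)$ for an orthonormal basis $V$ of the range of $\Gamma$. This basis is a function of $\Gamma$ times an $r\times r$ orthogonal matrix, which does not affect the bounds below. Put
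$$N=V^\top\Psi V,\qquad H=V^\top\Gamma/\sqrt p,\qquad\hat H=\hat V^\top\Gamma/\sqrt p=H+O_p(\omega).$$
Both $H$ and $H^{-1}$ are $O_p(1)$, and $V=\Gamma H^{-1}/\sqrt p$.

**Step 2: Moments of the scores.** Write $\hat F=F\hat H^\top+E_0+E_1$, with $E_0=UV/\sqrt p$ and $E_1=U(\hat V-V)/\sqrt p$. Then
$$\|E_0\|/\sqrt n=O_p(p^{-1/2}),\qquad\|E_1\|/\sqrt n=O_p\{(p^{-1/2}+n^{-1/2})\omega\}=O_p(r_n).$$
The within-arm averages satisfy the following.

- Products of $E_1$ with the score errors of either panel are $o_p(r_n)$, by Cauchy–Schwarz.
- Products of $E_0+E_1$ with $(1,f_X,f_M,Y)$ are $O_p\{(np)^{-1/2}+n^{-1/2}\omega\}$, by Lemma A.1.
- The second moment of the rows of $E_0$ is $N/p+O_p(p^{-1}n^{-1/2})$.
- The cross moment of $E_0$ between the two panels is $O_p\{(npq)^{-1/2}\}$.

Transform the scores by $\hat H^{-1}$. Up to $o_p(r_n)$, the corrected moments are then the oracle moments with $\operatorname{diag}(T_X,T_M,0)$ added to the covariances, where $T_X=\hat H^{-1}(N-\hat N)\hat H^{-\top}/p$. We show below that $\hat N-N=O_p(\varepsilon_n)$. Invariance and smoothness of $\Theta$ then give
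$$\hat\theta_K=\hat\theta^{\rm or}+\operatorname{tr}(D_XT_X)+\operatorname{tr}(D_MT_M)+o_p(r_n).\tag{7}$$

**Step 3: The preliminary estimate.** Let $R=(I-VV^\top)\Psi(I-VV^\top)$. Since $\|(I-\hat V\hat V^\top)\Gamma\|=O_p(\sqrt p\,\omega)$, Lemma A.1 gives
$$\hat R-R=O_p(p\omega^2+p\omega n^{-1/2}+\sqrt{p/n}+p/n+\omega)=o_p(\varepsilon_n).$$
Put $\tau=\operatorname{tr}\Psi/p$, $\psi=e^\top\Psi e$, $c=V^\top e$ and $b=1-|c|^2$. We have
$$I-cc^\top=V^\top JV=H^{-\top}\{\Lambda+o_p(1)\}H^{-1},$$
so $1/b=O_p(1)$. Apply Lemma A.2 to $V=JV+ec^\top$ and to $(I-VV^\top)e=be-JVc$. This yields
$$N=\tau I+(\psi-\tau)cc^\top+O_p(p^{-1/2}),\qquad e^\top Re=b\tau+b^2(\psi-\tau)+O_p(p^{-1/2}).$$
Also $\operatorname{tr}R/p=\tau+O(1/p)$. Hence
$$T:=\hat N^0-N=O_p(\varepsilon_n).$$
More precisely, $T=O_p(p^{-1/2})+o_p(\varepsilon_n)$. If $p>n^{2/5}$, then $p^{-3/2}=o(r_n)$, so both $T_X$ and $Q_X$ are $o_p(r_n)$. In Steps 4–5 we may therefore assume $p\le n^{2/5}$, which gives $\varepsilon_n\to0$.

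**Step 4: The error covariance.** The matrix $Z$ is a function of the data on $(A,Y,M)$, so $(Z,F,\Gamma)$ is independent of $U$. By Step 2,
$$P:=F^\top ZZ^\top\hat F/n^2=(F^\top Z/n)(F^\top Z/n)^\top\hat H^\top+o_p(1).$$
Assumption 3 and Step 2 for the other panel give $P^{-1}=O_p(1)$. Thus $L_0=(\Gamma+\Xi)P$, where $\Xi=U^\top ZB/n$ and $B=Z^\top\hat FP^{-1}/n=O_p(1)$. In particular, $\Xi=O_p(\sqrt{p/n})$ and $\hat L=V+O_p(\omega)$.

With $\Xi'=U^\top(F-ZB\hat S)/n$, direct expansion gives
$$\hat\Sigma-(\Gamma+\Xi)\hat S(\Gamma+\Xi)^\top=\Psi+\Delta_1+\Delta_2,$$
$$\Delta_1=U^\top U/n-\Psi-\Xi\hat S\Xi^\top=o_p(\varepsilon_n),\qquad\Delta_2=\Gamma\Xi'^\top+\Xi'\Gamma^\top=O_p(\varepsilon_n).$$
Suppose $x$ and $y$ are functions of $\Gamma$ with $r$ columns and norm $O_p(1)$, each multiplied on the right by an $O_p(1)$ matrix. Then Lemma A.1 gives
$$x^\top\Delta_2y=O_p(\sqrt{p/n})=o_p(\varepsilon_n).\tag{8}$$

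The matrices $\hat L$ and $\Gamma+\Xi$ have the same range, so $\hat\Psi=\Psi+\Delta_1+\Delta_2+\hat LT'\hat L^\top$ for some $T'$. Multiply by $\hat V$ on both sides, and use $\hat V^\top\hat L=I$, $\hat V^\top\hat\Psi\hat V=\hat N^0$ and (8). This shows that $T'=T+o_p(\varepsilon_n)$. Hence
$$\hat\Psi=\Psi+VTV^\top+\Delta_2+o_p(\varepsilon_n).\tag{9}$$

**Step 5: The update.** Let $W=JV(V^\top JV)^{-1}$. Then $\hat W=W+O_p(\omega)$, and the rows of $W$ are uniformly $O_p(p^{-1/2})$. For $k\le K$, (9) gives
$$\hat\Psi^k=\Psi^k+\mathcal D_k+o_p(\varepsilon_n),\qquad\mathcal D_k=\sum_{i+j=k-1}\Psi^i(VTV^\top+\Delta_2)\Psi^j.$$
The matrix $\mathcal D_k$ has bounded rank. Its diagonal therefore contributes only $O_p(\|\mathcal D_k\|_*/p)=o_p(\varepsilon_n)$ to $W^\top\mathcal D_kW$. By Lemma A.2, $W^\top\Psi^iV=(\operatorname{tr}\Psi^i/p)I+o_p(1)$. Together with (8), this yields
$$\hat W^\top(\hat\Psi^k)^\circ\hat W=W^\top(\Psi^k)^\circ W+\partial_{\mu_\Psi}(x^k)\,T+o_p(\varepsilon_n).$$
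Both leading terms are $O_p(\varepsilon_n)$. By (9), the coefficients of $\hat\varphi$ are those of $\varphi=\varphi_X$ up to $o_p(1)$. Since $\partial_{\mu_\Psi}(\varphi)=1$, the preliminary error $T$ cancels:
$$N-\hat N=W^\top\varphi(\Psi)^\circ W+o_p(\varepsilon_n).$$
Finally, $WH^{-\top}=p^{-1/2}J\Gamma(\Gamma^\top J\Gamma/p)^{-1}$. Lemma A.2 now gives
$$T_X=p^{-2}\Lambda^{-1}G^\top\varphi(\Psi)^\circ G\Lambda^{-1}+o_p(r_n).$$
Substitution in (7) proves the expansion.

**Step 6: The limit law.** The variables $\hat\theta^{\rm or}$, $Q_X$ and $Q_M$ are independent. The first is asymptotically normal by Lyapunov's theorem and the delta method.

Put $\mathcal F=\varphi_X(\Psi_X)^\circ$, so that $\|\mathcal F\|=O(1)$. The statistic $p^2Q_X$ is a degenerate quadratic form with variance $\kappa_X\|\mathcal F\|_F^2=O(p)$. Pass to a subsequence on which this variance divided by $p$ converges. If the limit is zero, then $Q_X=o_p(r_n)$.

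Otherwise we use de Jong (1987, Theorem 2.1): such a form is asymptotically normal if each index carries a vanishing share of the variance and the standardized fourth moment tends to 3. The first condition holds because $\sum_k\mathcal F_{jk}^2=O(1)$.

In the fourth moment, only patterns in which every index appears at least twice survive. Two disjoint doubled pairs contribute three times the squared variance, up to $O(p)$. The remaining patterns contribute at most constant multiples of
$$\sum_j\Big(\sum_k\mathcal F_{jk}^2\Big)^2,\qquad\sum_{j,k}\mathcal F_{jk}^2\sum_l|\mathcal F_{jl}\mathcal F_{kl}|,\qquad\operatorname{tr}\mathcal F^4.$$
Each is $O(p)$, so the second condition holds. This proves the limit law.

**Step 7: The variance.** The quantities $\sigma^2$ and $\kappa$ are continuous and invariant under changes of factor coordinates. Step 2, (9) and $\hat H^\top\hat V^\top J\hat V\hat H=\Lambda+o_p(1)$ therefore give $\hat s_n^2=s_n^2+o_p(r_n^2)$. Any omitted term is $o(r_n^2)$. For (5), note that
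$$\|\varphi(\Psi)^\circ\|_F^2\le\|\varphi(\Psi)-p^{-1}\operatorname{tr}\varphi(\Psi)\,I\|_F^2=p\,v_K(\mu_\Psi).\qquad∎$$

### C.2 Proof of Corollary 1

For small $\eta$, Assumption 3 holds uniformly on $\mathcal P_n(C,\eta)$. Apply Theorem 3 along subsequences of nearly worst models for $\hat\theta_K$. The loss is bounded and continuous, so the limiting risk is at most the limiting variance. By (5) and continuity,
$$\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(C,\eta)\le w_0\sigma^2+w_X\kappa_Xv_K(\mu_X)+w_M\kappa_Mv_K(\mu_M).$$
Let $K\to\infty$, and use (4) and Theorem 1. ∎

### C.3 Proof of Theorem 4

Put $\rho_n=n^{-1/2}+d_n$, so that $1/h=L\rho_n$ and $h\le\sqrt n/L$. Take $L\ge4(\bar p\vee\bar q)+2$. All bounds below are uniform over the models.

**Step 1: Locating the penalty.** In each panel, choose $z_-<z_+<\lambda_1(\Psi)$ such that $R_\pm=(\Psi-z_\pm I)^{-1}$ satisfy
$$\operatorname{tr}R_-=h/2,\qquad\operatorname{tr}R_+=(4r+2)h.$$
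These points do not depend on $\Gamma$. Since $\lambda_1(\Psi)-z_\pm\ge1/\operatorname{tr}R_+\ge d_n$, Lemma A.5 applies to both $R_\pm$. Minkowski's inequality in the eigenbasis gives
$$\mathbb E(u^\top R_\pm u)^2=O(h^2).\tag{10}$$

Let $S=\mathbb Eff^\top$ and $\Sigma=\Gamma S\Gamma^\top+\Psi$. Interlacing and Lemma A.5 give
$$\frac{\operatorname{tr}R_\pm}{2r+1}\le\operatorname{tr}(\Sigma-z_\pm I)^{-1}\le\operatorname{tr}R_\pm.$$
Moreover, $X^\top(\Sigma-z_\pm I)^{-1}X\le2f^\top S^{-1}f+2u^\top R_\pm u$. By (10),
$$\mathbb E\|(\Sigma-z_\pm I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma-z_\pm I)^{-1/2}\|_F^2=O(n^{-1}+L^{-2}).$$
So, outside an event of probability $O(L^{-2})+o(1)$, the matrix $\hat\Sigma-z_\pm I$ lies between one half and twice $\Sigma-z_\pm I$. Monotonicity of the trace then gives $z_-\le z\le z_+$.

Stack $u=(u_X,u_M)$ and use the corresponding block-diagonal $R_+$. By (10) again, outside an event of the same order, the sample second moment of $R_+^{1/2}u$ in each arm is within $1/2$ of its expectation in operator norm. Fix $L$ so that these exceptional events have limiting probability at most $\varepsilon/2$, and work on their complement.

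**Step 2: New coordinates.** Let $W=R_-\Gamma(\Gamma^\top R_-\Gamma)^{-1}$. Then $W^\top\Gamma=I$, and Lemma A.5 gives
$$0\preceq W^\top(\Psi-zI)W\preceq(\Gamma^\top R_-\Gamma)^{-1}=O_p(\rho_n),\qquad\|W\|^2\le\|R_-\|\,O_p(1/h)=O_p(1).\tag{11}$$
Choose a $p\times(p-r)$ matrix $P$ with $P^\top\Gamma=0$ and $P^\top(\Psi-zI)P=I$. Then $PP^\top\preceq(\Psi-zI)^{-1}\preceq R_+$, so $P$ is $R_+^{1/2}$ times a contraction.

The matrix $(W,P)$ is invertible. By invariance, we may compute $\hat\theta^{\rm R}$ from the corrected moments in the coordinates
$$s=(1,\ W_X^\top X,\ W_M^\top M,\ Y),\qquad\nu=(\nu_X,\nu_M)=(P_X^\top u_X,\ P_M^\top u_M).$$

**Step 3: The corrected moments.** In arm $a$, the corrected second-moment matrix has three blocks.

- The $(s,s)$ block equals the population second moment of $(1,f_X,f_M,Y)$ in that arm plus $O_p(\rho_n)$. This uses (11) and the fact that $W$ depends only on $\Gamma$.
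- The $(\nu,\nu)$ block is within $1/2$ of the identity, by Step 1.
- The $(\nu,s)$ block is $O_p(\sqrt{\rho_n})$. Its systematic part consists of the matrices $P^\top(\Psi-zI)W$, which are controlled by (11). Its sampling error is bounded by that of the average of $R_+^{1/2}us^\top$, which is $O_p(\sqrt{h/n})$ by (10).

**Step 4: The regressions.** Eliminating $\nu$ or $\nu_X$ by a Schur complement changes the $(s,s)$ block by $O_p(\rho_n)$. The outcome regression therefore returns $(\alpha_a,\beta_a,\gamma_a)+O_p(\rho_n)$ on the coordinates in $s$, and a coefficient vector of norm $O_p(\sqrt{\rho_n})$ on $\nu$. In the same way, the mediator regression of $W_M^\top M$ has intercept $\delta_{a'}+O_p(\rho_n)$.

It remains to bound the intercept for $\nu_M$. The first column of the inverse moment matrix of $(1,W_X^\top X,\nu_X)$ is $O_p(1)$, and its $\nu_X$ part is $O_p(\sqrt{\rho_n})$. Multiplying by the cross moments with $\nu_M$ gives an intercept of norm $O_p(\sqrt{\rho_n})$.

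The coordinates $\nu_M$ thus contribute $O_p(\rho_n)$ to the estimate of $\gamma_a^\top\delta_{a'}$. Hence $\hat\theta^{\rm R}-\theta=O_p(\rho_n)$ on the event of Step 1, and $B$ can be chosen to make the remaining probability at most $\varepsilon/2$. ∎

### C.4 Proof of Corollary 2

Let the spectral density $g$, normalized as the Toeplitz symbol, attain its minimum at $t_0$. For some constant $c$,
$$0\le g(t)-g(t_0)\le c\{2-2\cos(t-t_0)\}.$$
Toeplitz matrices are monotone in their symbols. The matrix with symbol $2-2\cos(t-t_0)$ is unitarily similar to the second-difference matrix, whose eigenvalues are $2-2\cos\{j\pi/(p+1)\}$. Therefore
$$g(t_0)\le\lambda_j(\Psi)\le g(t_0)+c\pi^2j^2/(p+1)^2.$$
Take $j=r+1$ and apply Theorem 4. ∎

## Appendix D. Comparison to Related Literature

The model and the oracle benchmark are those of Yadav et al. (2026). Their theory allows deterministic loadings, while ours needs sampled, heterogeneous loadings. In that setting, Theorem 3 removes their growth conditions under Assumption 3, and Theorem 4 gives $\sqrt n$-consistency well below the scale $p\asymp\sqrt n$ of the bias-correction literature.

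Several ingredients come from earlier work.

- Janzing and Schölkopf (2018) detect confounding from the generic orientation of a loading vector relative to an error covariance, and note a kinship with free independence. The scale $p^{-3/2}$ comes from the usual fluctuation of such quadratic forms. Our contribution concerns the exact constant and the faster rates.
- Shiber (2006) relates the classical Fisher information of matrix ensembles to the free one. Lemma A.3 is a directional version suited to low-rank shifts.
- Barbier et al. (2023) apply polynomials to a data matrix to handle rotationally invariant noise in spiked models.
- Algorithm 1 uses moment correction (Fuller, 1987), diagonal deletion (Harman and Jones, 1966), and estimation of loadings from outside variables (Fan, Ke and Liao, 2021).
- Subtracting a smallest eigenvalue is the basis of total least squares for isotropic errors (Golub and Van Loan, 1980). Theorem 4 needs only approximate isotropy, in one more direction than there are factors, and those directions may be unknown.
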